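# EXACT THRESHOLDS FOR THE SAMPLE ADVANTAGE OF MIXED ALLOCATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) gave a three-unit off-policy allocation problem in which a lottery over assignments is learned from $\Theta(\log(1/\delta))$ records, while a single assignment of equal accuracy needs $\Theta(\rho^{-1}\log(1/\delta))$. Here $\rho$ is the probability of a rare record. We determine how far this separation extends. For every eligibility graph and capacity vector, we identify a combinatorial integer $\beta$ that is its exact threshold. For each $c<\beta$, the separation can persist when the integral learner is allowed $c$ times more regret. At $c=\beta$, no model or logger makes that learner need even one additional record. For $m\times m$ matching, $\beta=\lfloor(m+1)^2/4\rfloor$. Under complete eligibility, we also find the worst-case extra regret of lotteries with limited support, up to universal constants. If the features contain an intercept, the threshold falls to $2$.

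## 1 INTRODUCTION

A planner who allocates scarce resources from logged rewards must often commit to one assignment, or to a short list of them. A lottery over many assignments can hedge against rewards that the logs say little about. Anonymous (2026, Theorem 9) proved that this hedge can save an unbounded factor in sample size. That theorem concerns one batch with three feasible assignments, and it holds both learners to the same regret target.

The example does not tell the planner what commitment costs in general. A slightly looser target might remove the separation, or the cost might grow with the size of the batch. We therefore ask *how much accuracy a committed planner must give up to learn from as few records as one who may randomize freely.*

We answer this question for every capacity structure. Our upper bounds round the output of an arbitrary learner without looking at its data. Our lower bounds turn each obstruction to rounding into a rare-observation problem.

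- **An exact threshold for every structure.** The separation occurs at every regret ratio $c<\beta$ and never at $c\ge\beta$, where $\beta$ is the size of the largest exact blocker (Theorems 3 and 5). For lotteries on $s$ assignments, the threshold has an exact polyhedral description and lies in $[\beta/s,\,1+(\beta-1)/s]$.
- **A sharp law for large batches.** Consider $m$ fully eligible units, comparison dimension $p$, rewards in $[0,B]$, and $D=p/s$. The worst-case extra regret at target $\epsilon$ has order $\min\{D\epsilon,\sqrt{DB\epsilon/m},DB/m,B\}$ (Theorem 7).
- **A collapse under an intercept.** If the model contains constant rewards, any ratio above $2$ rules out a logger-dependent separation, and $2$ is optimal (Theorem 8).

## 2 RELATED WORK

**Off-policy allocation.** The closest work is Anonymous (2026), whose model we use. Besides the example above, it analyzes a minimax-regret learner with marginal outputs. It gives no general comparison between the two output classes. Di et al. (2027) characterize expected regret in convex offline bandits up to doubly logarithmic factors. Under that criterion, sampling from a lottery costs nothing, so our question does not arise.

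**Randomization and minimax regret.** Randomization is known to help under ambiguity (Manski, 2009; Delage et al., 2019). Mastin et al. (2015) show that it reduces minimax regret by at most a factor $k$ for $k$ scenarios and a factor $2$ for interval uncertainty. The latter bound builds on Kasperski & Zieliński (2006). These results restrict a given uncertainty set. Our threshold depends on the feasible set alone and applies to every learner.

**Geometry of assignment polytopes.** Our rounding factor is one plus the nonconvexity index of Schneider (1975). For doubly stochastic matrices, its value corresponds to the bound on diagonals of Marcus & Ree (1959). Theorem 3 evaluates it for arbitrary eligibility and capacities.

**Rounding with several objectives.** Hogan et al. (2026) round a fractional perfect matching with $p$ objectives at additive loss $O(p^2)$. They reduce to $O(p)$ alternating paths and apply the splitting argument of Stromquist & Woodall (1985). Proposition 4 uses both ideas, as well as filtering in the sense of Lin & Vitter (1992). Linear-loss results for budgeted matching have recently been reported (see arXiv:2612.47190 and its references). We therefore treat the $O(p)$ bound in Proposition 4 as a tool, prove the version we need, and claim no novelty for it.

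## 3 PROBLEM FORMULATION

**Offline data and reward model.** Known bounded features $\boldsymbol\phi(x,a)$, for $a\in\mathcal A(x)\subseteq[K]$, span $\mathbb R^d$. The parameter set is

$$\Theta:=\{\boldsymbol\theta:\ 0\le\boldsymbol\phi(x,a)^\top\boldsymbol\theta\le B\ \text{ for all }x\text{ and }a\in\mathcal A(x)\}.\tag{1}$$

An environment consists of $\boldsymbol\theta\in\Theta$, a logger $\lambda$, and reward laws on $[0,B]$ with means $\boldsymbol\phi^\top\boldsymbol\theta$. The data are $n$ iid records $(X_t,A_t,Y_t)$ with $(X_t,A_t)\sim\lambda$. Write $\|\mathbf w\|_\lambda^2:=\mathbb E_\lambda(\boldsymbol\phi^\top\mathbf w)^2$.

**Capacity-constrained allocations.** A batch $I$ has contexts $x_1,\dots,x_m$ and integer capacities $\mathbf b$. Its *structure* is $G=(E,\mathbf b)$, where $E:=\{(i,a):a\in\mathcal A(x_i)\}$. Eligibility is *complete* if $E=[m]\times[K]$. An assignment $\mathbf z\in\{0,1\}^E$ gives each unit one action and uses action $a$ at most $b_a$ times.

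Let $\mathcal Z$ be the set of assignments, and assume $|\mathcal Z|\ge2$. Let $\mathcal P:=\operatorname{conv}\mathcal Z$ be the set of marginals. By flow integrality, $\mathcal P$ is the linear relaxation of $\mathcal Z$. Let $\mathcal P_s$ be the compact set of mixtures of at most $s$ assignments.

For a table $f\in\mathbb R^E$, put

$$r_f(\mathbf Q):=\max_{\mathbf Q'\in\mathcal P}\langle f,\mathbf Q'-\mathbf Q\rangle .$$

The regret under $\boldsymbol\theta$ is $\Delta_{\boldsymbol\theta}(I,\mathbf Q):=(B/m)\,r_f(\mathbf Q)$ with $f_{ia}=\boldsymbol\phi(x_i,a)^\top\boldsymbol\theta/B$. It is affine and nonnegative on $\mathcal P$. It depends on $\mathbf Q$ only through $\boldsymbol\Phi(\mathbf Q):=m^{-1}\sum_{i,a}Q_{ia}\boldsymbol\phi(x_i,a)$. The *comparison dimension* $p_I\le d$ is the dimension of $\boldsymbol\Phi(\mathcal P)$.

**Learner information and objective.** A possibly randomized learner maps the data to a policy, which selects a marginal for every batch in a declared domain. It fails if its regret exceeds $\epsilon$ on some batch. For an environment class $\mathcal E$, let $N^*(\epsilon,\delta;\mathcal E)$ be the least $n\ge0$ at which the minimax failure probability is at most $\delta$. Define $N^{(s)}$ in the same way with outputs restricted to $\mathcal P_s$, so that $N^{(1)}$ is the integral sample complexity. We follow the convention of Anonymous (2026) that selections and suprema are measurable.

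**Definition 1 (Rare-observation separation).** Let $0<\epsilon\le\epsilon'$. The pair $(\epsilon,\epsilon')$ is *$s$-separated on $G$* if there are a feature map, finitely many batches of structure $G$, and loggers $\lambda',\lambda''$ with the following property. Let $\mathcal E_\rho$ contain all environments with logger $(1-\rho')\lambda'+\rho'\lambda''$ for some $\rho'\in[\rho,1/2]$. For all $0\le\rho\le1/2$ and $0<\delta\le1/4$,

$$N^*(\epsilon,\delta;\mathcal E_\rho)\asymp\log(1/\delta),\qquad N^{(s)}(\epsilon',\delta;\mathcal E_\rho)\asymp\rho^{-1}\log(1/\delta).$$

The constants do not depend on $(\rho,\delta)$, and the second quantity is infinite at $\rho=0$.

## 4 ALLOCATION GEOMETRY AND ROUNDING

Extend a marginal $\mathbf Q$ to $\bar{\mathbf Q}$ by adding a row of *vacancies* $\bar Q_{0a}:=b_a-\sum_iQ_{ia}$. For a set $F$ of coordinates, write $\bar{\mathbf Q}(F)$ for the sum over $F$. For $\mathbf Q,\mathbf Q'\in\mathcal P$ and $\kappa\ge1$, the inequality description of $\mathcal P$ gives

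$$\bar{\mathbf Q}'\le\kappa\bar{\mathbf Q}\quad\Longleftrightarrow\quad\kappa\mathbf Q-\mathbf Q'\in(\kappa-1)\mathcal P.\tag{2}$$

The *rounding factor* $\kappa_s(G)$ is the least $\kappa\ge1$ such that every $\mathbf Q\in\mathcal P$ admits some $\mathbf Q'\in\mathcal P_s$ satisfying (2). It is at most $|\mathcal Z|$, and it is attained because $\mathcal P_s$ is compact.

**Definition 2 (Exact blocker).** A set $F$ of eligible pairs and vacancy coordinates is an *exact blocker* if

1. every assignment satisfies $\bar{\mathbf z}(F)\ge1$, and
2. for every $e\in F$, some assignment has $\bar z_e=1$ and vanishes on $F\setminus\{e\}$.

Let $\beta(G)$ be the largest size of an exact blocker.

The usable pairs of any one unit form an exact blocker, so $\beta\ge2$.

**Theorem 3 (Value of the rounding factor).** *For every structure and every $s\ge1$,*

$$\kappa_1=\beta,\qquad \frac{\beta}{s}\le\kappa_s\le1+\frac{\beta-1}{s}.$$

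The proof is in Appendix A.1. Its main step handles vacancy coordinates, which need not be binary.

The structure in Anonymous (2026, Theorem 9) has $\beta=3$. With complete eligibility and no binding capacities, $\beta=K$, since each row can be rounded to its largest entry. For complete $m\times m$ matching, Hall's theorem shows that the exact blockers are the $j\times(m+1-j)$ rectangles. Hence $\beta=\lfloor(m+1)^2/4\rfloor$. With ten units and ten actions, unit capacities raise $\beta$ from $10$ to $30$.

Bounded rewards permit a second kind of rounding. In the next statement, $r_f$ denotes regret over $\mathcal T$.

**Proposition 4 (Rounding with bounded rewards).** *Let $\mathcal T$ be the set of nonnegative matrices with given positive integer row and column sums. Let $\mathcal V$ be a linear space of tables whose restrictions to $\operatorname{span}(\mathcal T-\mathcal T)$ form a space of dimension at most $p$. For every $\mathbf X\in\mathcal T$ and $0<\tau\le1/2$, there are integer $\mathbf Y,\mathbf Y'\in\mathcal T$ such that every $f\in\mathcal V$ with entries in $[0,1]$ satisfies*

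$$r_f(\mathbf Y)\le r_f(\mathbf X)/\tau+6p\tau,\qquad r_f(\mathbf Y')\le r_f(\mathbf X)+28p.$$

The proof is in Appendix A.2.

## 5 STATISTICAL GUARANTEES AND INFORMATION LIMITS

Our main result identifies the rounding factor with the statistical threshold.

**Theorem 5 (Exact separation threshold).** *Fix $s\ge1$.*

*(i) If every declared batch has $\kappa_s\le\kappa$, then for all $\epsilon,\delta$ and every environment class,*

$$N^{(s)}(\kappa\epsilon,\delta;\mathcal E)\le N^*(\epsilon,\delta;\mathcal E).$$

*(ii) For every structure $G$, every $1\le c<\kappa_s(G)$, and every sufficiently small $\epsilon>0$, the pair $(\epsilon,c\epsilon)$ is $s$-separated on $G$.*

*In particular, the threshold for integral outputs is the integer $\beta(G)$.*

Thus the rare-observation factor can arise on every structure with two assignments. Part (i) is a post-processing statement. For $s=1$, it asks for one integer flow with upper bounds $\lfloor\beta\bar{\mathbf Q}\rfloor$. It therefore transfers the worst-batch guarantees of Anonymous (2026) to integral outputs at target $\beta\epsilon$.

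**Corollary 6 (Dependence on dimension).** *Let $s\le p$. If every batch has $p_I\le p$, then $N^{(s)}((p+1)\epsilon/s,\delta;\mathcal E)\le N^*(\epsilon,\delta;\mathcal E)$. For each $1\le c<(p+1)/s$, some pair $(\epsilon,c\epsilon)$ is $s$-separated by batches with $p_I\le p$.*

Proofs are in Appendices A.3 and B.2.

The constructions use several batches, and their ambient dimension can be much larger than $p_I$. Several batches are necessary for large $c$ at constant $\delta$. Indeed, on one batch, sampling from the lottery and applying Markov's inequality gives $N^{(1)}(c\epsilon,\delta+1/c)\le N^*(\epsilon,\delta)$. Appendix B.1 also gives a single-batch separation for small $\delta$.

## 6 SHARPNESS UNDER ADDITIONAL STRUCTURE

The ratio in Theorem 5 is approached at small targets and with a free choice of features. We now fix the target, and then restrict the features.

### 6.1 LARGE BATCHES

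Put $D:=p/s$ and

$$\Lambda:=\min\Big\{D\epsilon,\ \sqrt{\frac{DB\epsilon}{m}},\ \frac{DB}{m},\ B\Big\}.$$

**Theorem 7 (Extra regret of sparse lotteries).**

*(i) Suppose every batch has $m$ units, complete eligibility, arbitrary capacities, and $p_I\le p$. Then for all $\epsilon>0$, $\delta$, and $\mathcal E$,*

$$N^{(s)}(\epsilon+28\Lambda,\delta;\mathcal E)\le N^*(\epsilon,\delta;\mathcal E).$$

*(ii) Let $m\ge12$, $K\ge3$, $4s<p\le mK/9$, and $0<\epsilon\le B/72$. On the complete structure with all capacities $\lceil m/K\rceil$, the pair $(\epsilon,\epsilon+\Lambda/50)$ is $s$-separated by batches with $p_I\le p$.*

For $1\le D\le m$, the extra regret is linear in $\epsilon$ up to $\epsilon=B/(Dm)$. It then grows as $\sqrt\epsilon$ up to $\epsilon=DB/m$, and is constant afterward. The upper limit on $p$ in (ii) loses only a constant factor, because $p_I<mK$ always. Complete eligibility cannot be dropped from (i). Proofs and a counterexample for restricted eligibility are in Appendices A.3 and B.3.

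### 6.2 FEATURES WITH AN INTERCEPT

The features *contain an intercept* if some $\boldsymbol\theta_c$ gives every context–action pair the mean $B/2$.

**Theorem 8 (Threshold two).** *Suppose the features contain an intercept, and let $\mathcal E$ contain all environments whose logger lies in a given set. There is a universal $C$ such that, for $0<\eta<1$ and $0<\delta\le(d+1)^{-4}$,*

$$N^{(1)}\Big(\frac{2\epsilon}{1-\eta},\delta;\mathcal E\Big)\le\frac C\eta\Big(1+\frac d{\log(1/\delta)}\Big)N^*(\epsilon,\delta;\mathcal E).$$

*Conversely, every structure admits such a problem and a target $\epsilon$ with $N^*(\epsilon,\delta;\mathcal E)=0$ and $N^{(1)}(c\epsilon,\delta;\mathcal E)=\infty$ for all $c<2$ and $\delta<1/2$.*

The proof is in Appendix A.4.

## 7 CONCLUSION

The sample advantage of mixing ends at an exact regret ratio, which for integral outputs is the size of the largest exact blocker. Capacities can make this ratio quadratic in the batch size. Large fully eligible batches and an intercept each limit the advantage sharply.

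Three questions remain. For $s\ge2$, our combinatorial bounds determine $\kappa_s$ only within an additive one. We have no counterpart of Theorem 7 for general eligibility. We also do not know whether the factor $1+d/\log(1/\delta)$ in Theorem 8 is needed.

## REFERENCES

*Achieving fairness with hard constraints in scheduling, matching, and matroid intersection.* arXiv:2612.47190.

Anonymous. Off-policy learning of capacity-constrained allocations. Submission to ICLR 2027, 2026.

P. L. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33, 2005.

S. Baum and L. E. Trotter. Integer rounding and polyhedral decomposition for totally unimodular systems. In *Optimization and Operations Research*. Springer, 1978.

E. Delage, D. Kuhn, and W. Wiesemann. "Dice"-sion-making under uncertainty: When can a random decision reduce risk? *Management Science*, 65, 2019.

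Q. Di, Q. Zhao, K. Ji, and Q. Gu. Decision-entropy modulus: Sharp complexity characterizations for offline bandits. arXiv:2612.44285, 2027.

C. R. Hobby and J. R. Rice. A moment problem in $L_1$ approximation. *Proceedings of the AMS*, 16, 1965.

E. Hogan, A. Scott, and D. Tsarev. Colour-balanced subgraphs. arXiv:2604.09449, 2026.

A. Kasperski and P. Zieliński. An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Information Processing Letters*, 97, 2006.

J.-H. Lin and J. S. Vitter. $\epsilon$-approximations with minimum packing constraint violation. In *STOC*, 1992.

C. F. Manski. Diversified treatment under ambiguity. *International Economic Review*, 50, 2009.

M. Marcus and R. Ree. Diagonals of doubly stochastic matrices. *Quarterly Journal of Mathematics*, 10, 1959.

A. Mastin, P. Jaillet, and S. Chin. Randomized minmax regret for combinatorial optimization under uncertainty. In *ISAAC*, 2015.

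R. Schneider. A measure of convexity for compact sets. *Pacific Journal of Mathematics*, 58, 1975.

W. Stromquist and D. R. Woodall. Sets on which several measures agree. *Journal of Mathematical Analysis and Applications*, 108, 1985.

# APPENDIX

## A MISSING PROOFS

### A.1 PROOF OF THEOREM 3

Fix an assignment $\mathbf z$ and a set $T$ of actions. Let $J$ be the set of units assigned to $T$. Define

$$\sigma(\mathbf z,T):=\sum_{a\in T}\bar z_{0a}=\sum_{a\in T}b_a-|J|,\qquad F(\mathbf z,T):=\{(0,a):a\in T\}\cup\{(i,a)\in E:\ i\notin J,\ a\in T\}.$$

Every $\mathbf Q\in\mathcal P$ satisfies

$$\bar{\mathbf Q}(F(\mathbf z,T))=\sum_{a\in T}b_a-\sum_{i\in J,\,a\in T}Q_{ia}\ge\sigma(\mathbf z,T).\tag{3}$$

Draw an arc $a\to a'$ with label $i$ when unit $i$ is assigned to $a'\ne a$ and is eligible for $a$. A *vacancy tree* is a tree of such arcs, directed away from a root that has a vacancy. Along a path from the root, we may move each label to the tail of its arc. This transfers one vacancy to the end of the path. If $T$ is the vertex set of the tree, it leaves $J$, $\sigma$, and $F$ unchanged.

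**Lemma 9 (Vacancy trees).** *If $T$ is the vertex set of a vacancy tree of $\mathbf z$, then*

$$|F(\mathbf z,T)|-1\le(\beta-1)\,\sigma(\mathbf z,T).$$

*Proof.* We use induction on $\sigma\ge1$.

Suppose $\sigma=1$. By (3), every assignment has mass at least one on $F$. Transferring the vacancy to $a\in T$ gives an assignment whose restriction to $F$ is the unit vector at $(0,a)$. If $(i,a)\in F$, then moving $i$ into that vacancy gives the unit vector at $(i,a)$. So $F$ is an exact blocker and $|F|\le\beta$.

Suppose $\sigma\ge2$ and $T=\{a\}$. The claim is immediate if $|F|=1$. Otherwise move an eligible outside unit to $a$. Both $|F|$ and $\sigma$ drop by one, and the claim follows by induction because $\beta\ge2$.

Suppose $\sigma\ge2$ and $|T|\ge2$. We split the tree into two vacancy trees.

- If a nonroot vertex $a'$ has a vacancy, delete the arc $a\to a'$ entering it, and let $i$ be its label.
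- Otherwise the root $a$ has at least two vacancies. Choose a tree arc $a\to a'$, move its label $i$ to $a$, and delete the arc.

Let $(F',\sigma')$ and $(F'',\sigma'')$ belong to the two trees in the resulting assignment. Then $\sigma',\sigma''\ge1$ and $\sigma'+\sigma''=\sigma$. The union $F'\cup F''$ contains $F$. It also contains a pair outside $F$, namely $(i,a)$ in the first case and $(i,a')$ in the second. Hence

$$|F|-1\le(|F'|-1)+(|F''|-1)\le(\beta-1)\sigma.\qquad\square$$

*Upper bound for $s=1$.* Fix $\mathbf Q\in\mathcal P$ and put $\mathbf u:=\lfloor\beta\bar{\mathbf Q}\rfloor$. Call an eligible pair $e$ *heavy* if $u_e\ge1$ and *light* otherwise.

Some assignment uses only heavy pairs. If not, choose an inclusion-minimal set $F$ of light pairs that every assignment meets. Minimality makes $F$ an exact blocker. Then $1\le\mathbf Q(F)<|F|/\beta\le1$, a contradiction.

Among the assignments using only heavy pairs, let $\mathbf z$ minimize $\sum_a(\bar z_{0a}-u_{0a})_+$. Suppose $\bar z_{0a_0}>u_{0a_0}$ for some $a_0$. Let $T$ be the set of actions reachable from $a_0$ by arcs $a\to a'$ whose label $i$ makes $(i,a)$ heavy. These arcs contain a vacancy tree on $T$ rooted at $a_0$.

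Every $a\in T$ has $\bar z_{0a}\ge u_{0a}$. Otherwise transferring a vacancy from $a_0$ to $a$ would lower the objective. Every eligible pair in $F=F(\mathbf z,T)$ is light, by the definition of $T$. Consequently $\mathbf u(F)\le\sigma-1$. Now (3) and Lemma 9 give

$$\beta\sigma\le\beta\bar{\mathbf Q}(F)<\mathbf u(F)+|F|\le(\sigma-1)+(\beta-1)\sigma+1=\beta\sigma .$$

This contradiction shows that $\bar{\mathbf z}\le\mathbf u\le\beta\bar{\mathbf Q}$.

*Upper bound for general $s$.* By (2), we can write $\mathbf Q=\mathbf z/\beta+(1-1/\beta)\mathbf Q_1$ with $\mathbf Q_1\in\mathcal P$. After $s$ such steps, the extracted assignments have total weight $w=1-(1-1/\beta)^s$. Their normalized mixture satisfies $\bar{\mathbf Q}'\le\bar{\mathbf Q}/w$. Bernoulli's inequality gives $(1-1/\beta)^{-s}\ge1+s/(\beta-1)$, so $1/w\le1+(\beta-1)/s$.

*Lower bound.* Take an exact blocker $F$ of size $\beta$, and let $\mathbf Q$ average the $\beta$ assignments from Definition 2. Then $\bar Q_e=1/\beta$ on $F$. Any $\mathbf Q'\in\mathcal P_s$ gives weight at least $1/s$ to one assignment. Hence $\bar Q'_e\ge1/s$ for some $e\in F$, and $\kappa_s\ge\beta/s$. $\square$

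### A.2 PROOF OF PROPOSITION 4

The theorem of Hobby & Rice (1965) states that any $p$ integrable functions on an interval are orthogonal to some $\pm1$-valued step function with at most $p$ jumps. The next lemma runs the Stromquist–Woodall argument on several intervals at once.

**Lemma 10 (Splitting).** *Let $J_t$ be finitely many disjoint bounded open intervals, let $x_t\in[0,1]$, and let $\boldsymbol\psi:\bigcup_tJ_t\to\mathbb R^p$ be integrable. There is a $\{0,1\}$-valued step function $h$, with at most $2p$ jumps inside the intervals in total, such that $\sum_t\int_{J_t}(h-x_t)\boldsymbol\psi=0$.*

*Proof.* First let all $x_t\in2^{-k}\mathbb Z$ and use induction on $k$. The case $k=0$ is immediate. Replacing $(h,x_t,\boldsymbol\psi)$ by $(1-h,1-x_t,-\boldsymbol\psi)$ on an interval preserves the claim, so assume all $x_t\le1/2$.

Induction gives $h'$ for the targets $2x_t$. The Hobby–Rice theorem gives a $\{0,1\}$-valued $\chi$ with at most $p$ jumps and $\int\chi h'\boldsymbol\psi=\frac12\int h'\boldsymbol\psi$. Both $h'\chi$ and $h'(1-\chi)$ satisfy the required equation. Together they have at most $2p+2p$ jumps, so one has at most $2p$.

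General targets follow by approximation, because the admissible step functions form a compact subset of $L^1$. $\square$

*Reduction to paths.* Put $\tilde f_{ia}:=f_{ia}-f_{1a}-f_{i1}+f_{11}$. The tables $f$ and $\tilde f$ agree as functionals on matrices with zero margins. These matrices form $\operatorname{span}(\mathcal T-\mathcal T)$, since $\mathcal T$ contains a strictly positive matrix. Each $\tilde f_{ia}$ is the value of $f$ on one of them, so $\{\tilde f:f\in\mathcal V\}$ has dimension at most $p$.

Let $\boldsymbol\Psi$ list the inner products with $p$ tables spanning this space. Replace $\mathbf X$ by a vertex of $\{\mathbf X'\in\mathcal T:\boldsymbol\Psi\mathbf X'=\boldsymbol\Psi\mathbf X\}$. This preserves $r_f(\mathbf X)$ for all $f\in\mathcal V$.

Let $H$ be the bipartite graph formed by the noninteger entries. Let $c$ be its number of components, and put $\nu:=|E(H)|-|V(H)|$. The zero-margin matrices supported on $H$ form a space of dimension $\nu+c$. Since $\mathbf X$ is a vertex, $\boldsymbol\Psi$ is injective on that space, so $\nu+c\le p$.

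The margins are integers, so every degree in $H$ is at least two. At most $2\nu$ vertices have larger degree. Mark them, and mark one vertex in each component that is a cycle. The marked vertices cut $H$ into at most $(2\nu+c)+\nu\le3p$ paths, possibly closed. Along path $t$, the fractional parts alternate between $x_t$ and $1-x_t$ for some $x_t$.

*Repair.* Let $M$ be the total mass of a matrix in $\mathcal T$. Suppose a nonnegative matrix has total margin excess $\xi^+$ and total margin deficit $\xi^-$, and put $\xi:=\xi^++\xi^-$. Its mass is $M+(\xi^+-\xi^-)/2$. Removing mass at most $\xi^+$ eliminates all excess and leaves mass at least $M-\xi/2$. For an integer matrix, the removal can be integral. An integer matrix without excess extends to an integer point of $\mathcal T$ by adding the missing mass, because all entries are allowed.

*First bound.* On each path with $\min\{x_t,1-x_t\}<\tau$, round every entry to the nearest integer. Call the result $\mathbf U$. The changes cancel at unmarked vertices, so $\xi\le6p\tau$.

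We have $\lceil\mathbf U\rceil\le\mathbf X/\tau$. Indeed, entries below $\tau$ became zero, and $\lceil x\rceil\le x/\tau$ for $x\ge\tau$. By the repair step and flow integrality, some nonnegative integer matrix below $\lceil\mathbf U\rceil$ has no excess and mass at least $M-3p\tau$. Extend it to $\mathbf Y\in\mathcal T$.

Fix $f$ with entries in $[0,1]$. Linear programming duality gives reduced costs $c_{ia}=u_i+v_a-f_{ia}\ge0$ with $r_f=\langle\mathbf c,\cdot\rangle$ on $\mathcal T$. By complementary slackness, every row and column contains a zero of $\mathbf c$. If $c_{ia'}=c_{i'a}=0$, then

$$c_{ia}\le u_i+v_a=f_{ia'}+f_{i'a}-(u_{i'}+v_{a'})\le2 .$$

Hence $r_f(\mathbf Y)\le\langle\mathbf c,\mathbf X\rangle/\tau+2\cdot3p\tau$.

*Second bound.* Represent path $t$ by an interval $J_t$ made of consecutive unit cells, one for each edge. Put $\varsigma_e:=1$ at odd positions, where the fractional part is $x_t$, and $\varsigma_e:=-1$ at even positions. On the cell of $e$, let $\boldsymbol\psi:=\varsigma_e\boldsymbol\Psi\mathbf 1_e$.

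Take $h$ from Lemma 10. Let $\bar h_e$ be its average on the cell of $e$, and let $h_e$ be its initial value there. Define

$$W_e:=X_e+\varsigma_e(\bar h_e-x_t),\qquad U'_e:=X_e+\varsigma_e(h_e-x_t),$$

and keep the entries of $\mathbf X$ outside $H$. Then $\boldsymbol\Psi\mathbf W=\boldsymbol\Psi\mathbf X$, the matrix $\mathbf U'$ is nonnegative and integral, and $\|\mathbf U'-\mathbf W\|_1\le2p$.

The margin errors of $\mathbf U'$ total at most $2p$ at unmarked vertices and at most $6p$ at marked ones. Repair gives an integer $\mathbf Y'\in\mathcal T$ with $\|\mathbf Y'-\mathbf U'\|_1\le8p+4p$. Since $|\tilde f_{ia}|\le2$,

$$|r_f(\mathbf Y')-r_f(\mathbf X)|=|\langle\tilde f,\mathbf Y'-\mathbf W\rangle|\le28p.\qquad\square$$

### A.3 UPPER BOUNDS IN THEOREM 5, COROLLARY 6, AND THEOREM 7

In each case we map every marginal $\mathbf Q$ to some $\mathbf Q'\in\mathcal P_s$. The map does not depend on $\boldsymbol\theta$, and $\mathbf Q'$ meets the new target whenever $\Delta_{\boldsymbol\theta}(I,\mathbf Q)\le\epsilon$. Applying it batch by batch to any learner cannot increase the failure probability.

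*Theorem 5(i).* By (2), $\kappa\mathbf Q=\mathbf Q'+(\kappa-1)\mathbf Q''$ for some $\mathbf Q'\in\mathcal P_s$ and $\mathbf Q''\in\mathcal P$. Regret is affine and nonnegative, so $\Delta_{\boldsymbol\theta}(I,\mathbf Q')\le\kappa\Delta_{\boldsymbol\theta}(I,\mathbf Q)$.

*Corollary 6.* By Carathéodory's theorem, a mixture of $p+1$ assignments has feature vector $\boldsymbol\Phi(\mathbf Q)$. Its $s$ heaviest members have total weight at least $s/(p+1)$. Keeping only these and normalizing multiplies regret by at most $(p+1)/s$.

*Theorem 7(i).* The previous paragraph gives extra regret at most $D\epsilon$, and none when $s>p$. Extra regret $B$ is trivial. It remains to obtain the two middle terms of $\Lambda$.

Apply Proposition 4 to $\mathcal T=\{s\bar{\mathbf Q}:\mathbf Q\in\mathcal P\}$ after deleting rows and columns with zero margin. Use the tables $\boldsymbol\phi(x_i,a)^\top\boldsymbol\theta/B$, extended by zero on the vacancy row. Every integer point of $s\mathcal P$ is a sum of $s$ integer points of $\mathcal P$, because the constraints are totally unimodular (Baum & Trotter, 1978). Thus integer points of $\mathcal T$, divided by $s$, give members of $\mathcal P_s$.

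Put $\Gamma:=sm\epsilon/B$, and suppose $r_f(s\bar{\mathbf Q})\le\Gamma$. If $\Gamma\le p$, the first bound with $\tau=\sqrt{\Gamma/(6p)}$ gives regret at most $2\sqrt{6p\Gamma}$. If $\Gamma>p$, the second gives $\Gamma+28p$. Both are at most $\Gamma+28\min\{\sqrt{p\Gamma},p\}$. Multiplying by $B/(sm)$ completes the proof. $\square$

### A.4 PROOF OF THEOREM 8

Assume $n^*:=N^*(\epsilon,\delta;\mathcal E)<\infty$, and put $t^2:=\eta\log(1/\delta)/(16n^*)$. Fix an admissible logger and a batch, and define the symmetric set

$$\mathcal W:=\{\mathbf w:\ |\boldsymbol\phi^\top\mathbf w|\le B/2\text{ everywhere},\ \|\mathbf w\|_\lambda\le Bt\}.$$

If $n^*=0$, omit the last constraint.

*A reference marginal.* We claim that some $\mathbf Q_0$ has regret at most $\epsilon$ at $\boldsymbol\theta_c+(1-\eta)\mathbf w$ for all $\mathbf w\in\mathcal W$. We use the witness argument of Anonymous (2026, Corollary 13). If the claim fails, Helly's theorem gives $k\le d+1$ of these models with no common $\epsilon$-good marginal.

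Give these models, and $\boldsymbol\theta_c$, rewards in $\{0,B\}$, with one-record laws $P_j$ and $P_c$. Under $P_j$, each success probability is $1/2+x$ with $1/4-x^2\ge\eta/4$ and $\mathbb E_\lambda x^2\le t^2$. Hence $\chi^2(P_c\|P_j)\le4t^2/\eta$. The likelihood ratio of $n^*$ records therefore has second moment at most $\delta^{-1/4}$, which also holds when $n^*=0$.

For any learner, some $j$ has a failure event of probability at least $1/k$ under data from $P_c$. By Cauchy–Schwarz, this event has probability at least $k^{-2}\delta^{1/4}\ge\delta^{3/4}>\delta$ under data from $P_j$. This contradicts the definition of $n^*$.

Put $A_{\mathbf z}(\boldsymbol\nu):=[\boldsymbol\Phi(\mathbf z)-\boldsymbol\Phi(\mathbf Q_0)]^\top\boldsymbol\nu$ and $\epsilon_1:=\epsilon/(1-\eta)$. Since $A_{\mathbf z}(\boldsymbol\theta_c)=0$, the claim gives $A_{\mathbf z}\le\epsilon_1$ on $\mathcal W$ for every assignment $\mathbf z$.

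*An integral decision.* Let $\mathcal C\subseteq\Theta$ be nonempty and compact, with $\|\cdot\|_\lambda$-diameter at most $2Bt$. For $\boldsymbol\nu,\boldsymbol\nu'\in\mathcal C$, we have $(\boldsymbol\nu-\boldsymbol\nu')/2\in\mathcal W$. So each $A_{\mathbf z}$ varies by at most $2\epsilon_1$ on $\mathcal C$. If $\hat{\mathbf z}$ maximizes $\min_{\mathcal C}A_{\mathbf z}$, then for all $\mathbf z$ and all $\boldsymbol\nu\in\mathcal C$,

$$A_{\mathbf z}(\boldsymbol\nu)\le\min_{\mathcal C}A_{\mathbf z}+2\epsilon_1\le A_{\hat{\mathbf z}}(\boldsymbol\nu)+2\epsilon_1 .$$

Thus the assignment minimizing worst-case regret over $\mathcal C$ has regret at most $2\epsilon_1$ there. Computing it needs neither $\lambda$ nor $\mathbf Q_0$. If $n^*=0$, taking $\mathcal C=\Theta$ proves the upper bound.

*A confidence set.* Let $\mathbf F_n$ be the design matrix, $\mathbf y$ the reward vector, and $\boldsymbol\Pi$ the projection onto the range of $\mathbf F_n$. Take

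$$\mathcal C:=\{\boldsymbol\nu\in\Theta:\ \|\mathbf F_n\boldsymbol\nu-\boldsymbol\Pi\mathbf y\|_2^2\le2B^2(d\log5+\log(2/\delta))\}.$$

The unit sphere of that range has a $1/2$-net of size at most $5^d$. Hoeffding's inequality on this net gives $\boldsymbol\theta\in\mathcal C$ with probability at least $1-\delta/2$.

We also use Lemma 11 of Anonymous (2026), derived there from Bartlett et al. (2005). For a universal $C_0$, with probability at least $1-\delta/2$, all $\boldsymbol\nu,\boldsymbol\nu'\in\Theta$ satisfy

$$\|\boldsymbol\nu-\boldsymbol\nu'\|_\lambda^2\le\max\Big\{\frac2n\|\mathbf F_n(\boldsymbol\nu-\boldsymbol\nu')\|_2^2,\ C_0B^2\,\frac{d+\log(2/\delta)}n\Big\}.$$

On both events, $\mathcal C$ contains $\boldsymbol\theta$ and has the required diameter once $n\ge C_1(d+\log(1/\delta))/t^2$, for a universal $C_1$. Neither event depends on the batch. Substituting $t$ proves the upper bound.

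*Optimality of two.* Choose a pair $e$ used by one assignment and avoided by another. Use coordinate features, so that $\Theta=[0,B]^3$. Give $e$ the mean $\theta_1$, give all other pairs of the batch the mean $\theta_2$, and log only $\theta_3$.

A marginal with $Q_e=1/2$ always has regret at most $\epsilon:=B/(2m)$. Each assignment has regret $2\epsilon$ at one of $(B,0,0)$ and $(0,B,0)$. These models produce identical logs, so every integral learner fails at one of them with probability at least $1/2$. $\square$

## B SHARP-INSTANCE CONSTRUCTIONS AND PROOFS

### B.1 RARE-OBSERVATION CONSTRUCTION

**Lemma 11 (From tables to a separation).** *Let $0<\gamma\le\gamma'$ and $f^1,\dots,f^k\in[0,1]^E$. Suppose that*

*(a) some $\mathbf Q^\circ\in\mathcal P$ has $r_{f^j}(\mathbf Q^\circ)\le\gamma$ for all $j$;*

*(b) every $\mathbf Q\in\mathcal P_s$ has $r_{f^j}(\mathbf Q)>\gamma'$ for some $j$;*

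*(c) two assignments differ on at least $3\gamma$ units.*

*Then $(\epsilon,\epsilon')=(B\gamma/m,B\gamma'/m)$ is $s$-separated on $G$. Each batch has $p_I$ at most the rank of $f^1,\dots,f^k$ as functionals on $\operatorname{span}(\mathcal P-\mathcal P)$.*

*Proof. Model.* The parameter has blocks $\mathbf v\in\mathbb R^2$ and $\mathbf w^1,\dots,\mathbf w^k\in\mathbb R^k$. For each block, include auxiliary contexts whose means are its coordinates and their sum. By (1), each block is then nonnegative with sum at most $B$. All means defined below lie in $[0,B]$ on this set, so it equals $\Theta$.

For $\ell\in[k]$, batch $I_\ell$ has mean table $\sum_jw^\ell_jf^j$. Its comparison dimension is the stated rank, which is positive by (b).

Choose assignments $\mathbf z^+,\mathbf z^-$ that differ on the largest possible number $h\ge3\gamma$ of units. Batch $I_0$ has mean table $(3\gamma/h)[v_1\mathbf z^++v_2(\mathbf 1-\mathbf z^+)]$ and comparison dimension one. On $I_0$, either $\mathbf z^+$ or $\mathbf z^-$ is optimal, according to the sign of $v_1-v_2$. The other has regret $3\epsilon|v_1-v_2|/B$.

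The logger $\lambda'$ is uniform on two contexts with means $v_1/2$ and $v_2/2$. The logger $\lambda''$ is uniform on the $k^2$ contexts with means $w^\ell_j$.

*Upper bounds.* On $I_\ell$ with $\ell\ge1$, the marginal $\mathbf Q^\circ$ has regret at most $m^{-1}\sum_jw^\ell_jr_{f^j}(\mathbf Q^\circ)\le\epsilon$.

On $I_0$, choose between $\mathbf z^+$ and $\mathbf z^-$ by comparing the total rewards at the two frequent contexts. A wrong choice matters only if $|v_1-v_2|>B/3$. In that case, each record contributes a term in $[-B,B]$ to the difference, with mean of the correct sign and magnitude at least $B/24$. Hoeffding's inequality bounds the failure probability by $e^{-n/1152}$.

An integral learner uses the same rule on $I_0$. On the other batches it optimizes with sample means for $w^\ell_j$. If each has error at most $\epsilon/(2k)$, its regret is at most $\epsilon\le\epsilon'$. Chernoff's bound for the counts and Hoeffding's bound for the means show that $C(k,B/\epsilon)\,\rho^{-1}\log(1/\delta)$ records suffice. Neither learner uses $\rho$.

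*Lower bounds.* Fix $\rho'=\rho$ and use rewards in $\{0,B\}$. First set all $\mathbf w^\ell=0$ and compare $\mathbf v=(B,0)$ with $\mathbf v=(0,B)$. The two regrets of any marginal on $I_0$ sum to $3\epsilon$, so it fails at one model. The one-record laws share mass at least $1/2$. Hence $2\delta\ge2^{-n}$, which gives $N^*\gtrsim\log(1/\delta)$ for $\delta\le1/4$.

Next set $\mathbf v=0$ and $\mathbf w^\ell=B\mathbf e_{j_\ell}$, with $j_1,\dots,j_k$ independent and uniform. With probability $(1-\rho)^n\ge e^{-2\rho n}$, no record comes from $\lambda''$. Conditional on this event, the policy is independent of the $j_\ell$. By (b), a policy with outputs in $\mathcal P_s$ then succeeds on all of $I_1,\dots,I_k$ with probability at most $(1-1/k)^k\le1/2$.

Some fixed model therefore has failure probability at least $e^{-2\rho n}/2$. This gives $N^{(s)}\ge\log(1/(2\delta))/(2\rho)$. $\square$

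If $I_1$ is the only declared batch, the same proof gives $N^*=0$ and $N^{(s)}\ge\log(1/(k\delta))/(2\rho)$ for $\delta<1/k$.

### B.2 PROOF OF THEOREM 5(ii)

Since $c<\kappa_s$, there is $\mathbf Q^\circ\in\mathcal P$ with $c\mathbf Q^\circ-\mathbf Q\notin(c-1)\mathcal P$ for every $\mathbf Q\in\mathcal P_s$. For each such $\mathbf Q$, strict separation gives a table $f$ with

$$\langle f,c\mathbf Q^\circ-\mathbf Q\rangle>(c-1)\max_{\mathcal P}\langle f,\cdot\rangle,\qquad\text{that is,}\qquad r_f(\mathbf Q)>c\,r_f(\mathbf Q^\circ).$$

Rescale $f$ so that $r_f(\mathbf Q^\circ)\le1$ and $r_f(\mathbf Q)>c$. The open sets $\{r_f>c\}$ cover the compact set $\mathcal P_s$, so finitely many tables suffice.

Add a constant to each table to make it nonnegative, which changes no regret. Multiply the tables by $\gamma=m\epsilon/B$. For small $\epsilon$, their entries lie in $[0,1]$ and $\gamma\le1/3$. Lemma 11 applies with $\gamma'=c\gamma$. $\square$

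For the lower bound in Corollary 6, take one unit and $p+1$ available actions, as in the example of Mastin et al. (2015). Here $\dim\mathcal P=p$ and $\beta=p+1$, so $\kappa_s\ge(p+1)/s$.

### B.3 PROOF OF THEOREM 7(ii)

Put $\gamma:=m\epsilon/B\le m/72$, $q:=p-1$, and $D':=q/s$. Then $D'\ge4$ and $D'\ge4D/5$. We will choose an integer $1\le g\le\min\{D'/4,m/12\}$ and an amplitude $\alpha\in(0,1]$ such that

$$\gamma_1:=2\alpha g^2/D'\le\gamma .$$

The bound on $g$ also gives $\gamma_1\le\alpha g/2$.

*Layout.* Let $b:=\lceil m/K\rceil$, $j:=\lceil m/(6b)\rceil$, and $h:=jb$. Then $j\le\lceil K/6\rceil\le K/3$ and $h\ge m/6$. Also $h\le m/2$, because $h\le\lceil m/3\rceil$ if $j=1$ and $h<m/3$ otherwise.

Choose disjoint sets $S,T_1,T_2$ of $j$ actions each, and put $T:=[K]\setminus S$. Let $k:=\lfloor m/12\rfloor\ge3\gamma$, so that $g+k\le h$. Choose disjoint sets $R,R'$ of $h+g$ and $k$ units.

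The set $S$ has capacity $h$, so every assignment uses at least $g$ pairs of $R\times T$. This rectangle has at least $mK/9\ge q$ pairs. Partition it into $q$ classes, each containing at most a $2/q$ fraction of them.

Split every action of $T$ into $b$ slots. Any matching of size $g$ between $R$ and these slots extends to an assignment with the rest of $R$ in $S$. Since $g+k\le h$, the extension can place all of $R'$ in $T_1$, or all of $R'$ in $T_2$. These two extensions establish condition (c) of Lemma 11.

*Tables.* Let $\alpha':=2(\gamma-\gamma_1)/k\in[0,1]$. A table is indexed by a union $U$ of $gs$ classes and a sign. It equals one minus the following loss.

- Pairs in $U$ lose $\alpha$.
- For sign $+$, pairs in $R'\times([K]\setminus T_1)$ lose $\alpha'$. For sign $-$, pairs in $R'\times T_1$ lose $\alpha'$.
- All other pairs lose nothing.

On $\operatorname{span}(\mathcal P-\mathcal P)$, these tables lie in the span of the $q$ class indicators and the indicator of $R'\times T_1$. Their rank is at most $p$.

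Since $gs\le q/4$, the set $U$ contains at most half of $R\times T$. The pairs outside $U$ thus form a bipartite graph of density at least $1/2$ between $R$ and the slots. Both sides have at least $h$ vertices, so König's theorem gives a matching of size at least $h/2\ge g$. Every table therefore has an assignment of zero loss, and regret equals loss.

*A good marginal.* Draw a uniform matching of size $g$ between $R$ and the slots. Extend it with $R'$ in $T_1$ or in $T_2$ according to a fair coin. Every pair of $R\times T$ then has the same probability. Under any table, the expected loss is at most

$$\alpha g\cdot\frac{2gs}{q}+\frac{\alpha'k}2=\gamma .$$

This is condition (a).

*Sparse lotteries.* Given a mixture of $s$ assignments, choose $U$ to contain $g$ pairs used by each of them. The losses on $R'$ under the two signs sum to $\alpha'k$. For the worse sign, the total loss is at least

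$$\alpha g+\frac{\alpha'k}{2}=\gamma+\alpha g-\gamma_1\ge\gamma+\frac{\alpha g}2 .$$

*Parameters.* Let $x:=\min\{\sqrt{\gamma D'/2},\,D'/4,\,m/12\}$, and note that $m\Lambda/B=\min\{D\gamma,\sqrt{D\gamma},D,m\}$.

If $x\ge1$, take $g=\lfloor x\rfloor$ and $\alpha=1$. Then $\gamma_1\le\gamma$ and $\alpha g/2\ge x/4\ge m\Lambda/(48B)$.

If $x<1$, then $\gamma D'<2$. Take $g=1$ and $\alpha=\gamma D'/2$. Then $\gamma_1=\gamma$ and $\alpha g/2\ge D\gamma/5\ge m\Lambda/(5B)$.

In both cases, condition (b) holds with $\gamma'=\gamma+m\Lambda/(50B)$. Lemma 11 completes the proof. $\square$

**Restricted eligibility.** Let the eligibility graph be a cycle of length $2m$ with unit capacities. It has exactly two assignments $\mathbf z,\mathbf z'$, and they are disjoint. Apply Lemma 11 to the tables $2\mathbf z/3$ and $2\mathbf z'/3$, with $\mathbf Q^\circ=(\mathbf z+\mathbf z')/2$ and $\gamma=m/3$. The pair $(B/3,\epsilon')$ is then $1$-separated with $p_I=1$ for every $B/3\le\epsilon'<2B/3$ and every $m\ge2$. Since $\Lambda\le B/m$ here, Theorem 7(i) fails for large $m$ without its eligibility assumption.
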